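\documentclass[reqno]{amsart}
\usepackage{times,amssymb,amsmath,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\Zb}{{\mathsf Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A coupling proof for hierarchical polar source coding]{A coupling proof for polar codes in distributed hierarchical source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ye and Barg constructed polar codes with binary auxiliary variables for successive refinement of a finite memoryless source, with or without degraded side information. We prove their bounds on the average distortion, for the same codes and with the same error term, by one coupling and one union bound. A second argument shows that a single choice of the frozen bits meets both distortion constraints with this error term. The polarization theorem is needed only to compute the rates.
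\end{abstract}

\maketitle

\section{Introduction: Polar codes and successive refinement}

In successive refinement, a source is first described coarsely, and a second message then improves the description. Koshelev \cite{Koshelev80} and Equitz and Cover \cite{Equitz91} determined when both stages can operate on the rate-distortion curve. Steinberg and Merhav \cite{Steinberg04} answered the same question for the Wyner-Ziv problem \cite{Wyner76} with degraded side information. For finite alphabets and binary auxiliary variables, Ye and Barg \cite{YeBarg} gave polar codes for successive refinement, for the Wyner-Ziv problem, and for their combination. Their main results (Theorems 3.2, 4.1 and 4.4 of \cite{YeBarg}) say that at block length $n$ the distortions exceed their targets by at most $O(2^{-n^{\beta'}})$. Here $0<\beta'<\beta<1/2$, and $\beta$ is a parameter of the code.

Such results are usually proved by comparing the law generated by the encoder with the memoryless law of the test channel. Following Korada and Urbanke \cite{Korada10} and Honda and Yamamoto \cite{Honda13}, paper \cite{YeBarg} bounds the $L_1$ distance between these laws by a telescoping expansion. With side information the encoder and the decoder may disagree, and this is handled by a third law and a further chain of estimates. The comparison is then repeated for the second layer. Later work keeps the same outline: bound a distance, bound the decoding error under the memoryless law, and transfer that bound to the actual law. See \cite{Shi17} and, for sources with memory, the recent preprint \cite[Appendix E]{Huleihel26}. The shortest version of the first step that we know uses the chain rule for divergence \cite{Chou16,Chou18}. It applies when the low-entropy bits are sampled. If they are chosen deterministically, as in \cite{YeBarg}, the divergence is in general infinite and an additional argument is needed \cite{Chou15}.

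Our purpose is to replace this outline with a single step. We generate the memoryless sequence from the same random numbers that drive the code. A union bound then shows that, with high probability, the encoder and both decoders compute exactly this sequence. We never write down the law generated by the code, and the two layers and the three problems are treated at once.

The ingredients are known. Feeding each decision rule the correct past is Ar{\i}kan's way of analyzing successive cancellation \cite{Arikan09}. Wang and Duursma \cite{Wang19} note that the telescoping expansion likewise sorts outcomes by a first disagreement, and couplings are used alongside the divergence estimate in \cite{Chou15,Chou16}. Closest to our argument is the channel simulator of Sriramu et al.\ \cite{Sriramu24}, extended in \cite{Ozyilkan26}, which compares one uniform variable with two thresholds. There the uniform variables are shared with the decoder and the discrepancies are transmitted. We borrow this device for the analysis only, and apply it to all the terminals of the unchanged fixed-rate codes.

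We also settle two points in \cite{YeBarg}. First, its Theorem 3.2 asserts that one choice of the frozen bits satisfies both distortion bounds. This does not follow from the two averaged bounds alone, and we supply a proof. Second, the coarse rate of the code in its Theorem 4.4 is computed from an independence claim that can fail when some pairs of side information symbols have probability zero. Our analysis covers that code as well as a variant whose rates do not depend on the claim.

Sect.~\ref{sect:prelim} collects notation, Sect.~\ref{sect:code} contains the code and its analysis, and Sect.~\ref{sect:appl} specializes the results to the three problems.

\section{Preliminaries on polarization}\label{sect:prelim}

All alphabets are finite, and $X^i$ stands for $(X_1,\dots,X_i)$. Let $n=2^m$ with $m\ge1$. Let $G_n$ be the $m$th Kronecker power of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ over $\mathbb F_2$, with its rows in bit-reversed order, so that $G_n^{-1}=G_n$. Fix $0<\beta'<\beta<1/2$ and put
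$$
\delta_n=2^{-n^\beta},\qquad \eps_n=3n\sqrt{\delta_n}.
$$
Then $\delta_n<1/2$ and $n^2\eps_n=O(2^{-n^{\beta'}})$.

For a bit $A$ and a random variable $S$, let $q=P(A=1|S)$. The Bhattacharyya parameter is $\Zb(A|S)=2E\sqrt{q(1-q)}$. We have
\begin{equation}\label{eq:Z}
E\min(q,1-q)\le\tfrac12\Zb(A|S),\qquad E\big|q-\tfrac12\big|\le\tfrac12\sqrt{1-\Zb(A|S)^2}.
\end{equation}
The first inequality compares a minimum with a geometric mean. Its left side is the error probability of the most likely guess of $A$ from $S$. The second holds because the point $(|2q-1|,\,2\sqrt{q(1-q)})$ lies on the unit circle, so its mean lies in the unit disk. By concavity of $\sqrt{q(1-q)}$, we also have
\begin{equation}\label{eq:mono}
\Zb(A|S)\le \Zb(A|S')\quad\text{if $A\to S\to S'$ is a Markov chain.}
\end{equation}

As in \cite{YeBarg}, the rates are read off from the polarization theorem. It plays no part in the distortion bounds.

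\begin{theorem}\label{thm:polar} {\rm\cite{Arikan10,ArikanTelatar,Honda13}}
Let $(A^n,S^n)$ consist of $n$ independent copies of $(A,S)$, where $A$ is binary, and let $U^n=A^nG_n$. As $n\to\infty$, the fraction of indices $i$ with $\Zb(U_i|U^{i-1},S^n)\ge1-\delta_n$ tends to $H(A|S)$, and the fraction with $\Zb(U_i|U^{i-1},S^n)\le\delta_n$ tends to $1-H(A|S)$.
\end{theorem}

\section{Two-layer source coding with polar codes}\label{sect:code}

Let $\Omega=(X,Y,Z,T,W)$, where $T$ and $W$ are binary and
\begin{equation}\label{eq:Markov}
(T,W)\to X\to Y\to Z
\end{equation}
is a Markov chain. Let $\Omega_1,\dots,\Omega_n$ be independent copies of $\Omega$. There are three \emph{terminals}: the encoder sees $X^n$, the coarse decoder sees $Z^n$, and the fine decoder sees $Y^n$. Fix reproduction maps $f_1,f_2$ and a distortion function $d$ with values in $[0,M]$. Put
$$
g_1(\Omega)=d(X,f_1(T,Z)),\qquad g_2(\Omega)=d(X,f_2(W,Y)),
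$$
and for $j=1,2$ let $\bar D_j=Eg_j(\Omega)$ and $\bar g_j=\frac1n\sum_{k=1}^n g_j(\Omega_k)$.

\subsection{The coding scheme}
We describe the codes of \cite{YeBarg} in a common notation. Consider the string
$$
B^{2n}=(T^nG_n,\,W^nG_n),
$$
and call its two halves layers 1 and 2. Each layer $\ell$ is declared either \emph{plain} or \emph{binned}. For a plain layer let $S_\ell$ be a constant. For a binned layer let $S_1=Z$ or $S_2=Y$, respectively. An index $i$ of layer $\ell$ belongs to
$$
\cH\ \text{ if }\ \Zb(B_i|B^{i-1},X^n)\ge1-\delta_n,\qquad
\cL\ \text{ if }\ \Zb(B_i|B^{i-1},S_\ell^n)\le\delta_n,
$$
and to $\cI$ otherwise. We write $\cH_\ell$ and $\cI_\ell$ for the parts of $\cH$ and $\cI$ in layer $\ell$.

The coarse decoder works only in layer 1, and the other two terminals work in both layers. In a binned layer, the \emph{observation} $\Theta$ of a terminal is the sequence that it sees. In a plain layer, $\Theta$ is a constant. By \eqref{eq:mono} and \eqref{eq:Markov}, every terminal working at an index $i\in\cL$ has
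\begin{equation}\label{eq:obs}
\Zb(B_i|B^{i-1},X^n)\le \Zb(B_i|B^{i-1},\Theta)\le\delta_n .
\end{equation}
In particular, $\cH$ and $\cL$ are disjoint.

Let $p_i(b^{i-1},x^n)=P(B_i=1|B^{i-1}=b^{i-1},X^n=x^n)$. Each terminal builds its own string $b_1,b_2,\dots$ by the following rules.
\begin{itemize}
\item If $i\in\cH$, then $b_i$ is a frozen bit, known to all terminals in advance.
\item If $i\in\cI$, the encoder sets $b_i=1$ with probability $p_i(b^{i-1},x^n)$ and $b_i=0$ otherwise. It transmits $b_i$, and the decoders copy it.
\item If $i\in\cL$, each terminal takes the most likely value of $B_i$ given $B^{i-1}=b^{i-1}$ and its observation $\Theta$.
\end{itemize}
Ties and conditioning on null events are resolved in any fixed way. The coarse decoder computes $t^n=(b_1,\dots,b_n)G_n$ and outputs the letters $f_1(t_k,z_k)$. The fine decoder computes $w^n=(b_{n+1},\dots,b_{2n})G_n$ and outputs the letters $f_2(w_k,y_k)$.

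Since $B^n$ and $T^n$ determine each other, Theorem~\ref{thm:polar} applies to both layers. Together with \eqref{eq:Markov}, it gives the rates
\begin{equation}\label{eq:rates}
\begin{aligned}
|\cI_1|/n&\to H(T|S_1)-H(T|X)=I(X;T|S_1),\\
|\cI_2|/n&\to H(W|T,S_2)-H(W|T,X)=I(X;W|T,S_2).
\end{aligned}
\end{equation}

\subsection{The average distortion}
Let $\rho_1$ and $\rho_2$ be the per-letter distortions of the two outputs. Let $D_{j,n}(\varphi)$ be the expectation of $\rho_j$ when the vector of frozen bits is $\varphi$, and let $\Phi$ be a uniformly random vector of frozen bits.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:Markov} with $T,W$ binary, and let each layer be plain or binned. The code with frozen bits $\Phi$ can be coupled with $\Omega^n$, using the same $(X^n,Y^n,Z^n)$, so that with probability at least $1-\eps_n$ every bit $b_i$ of every terminal equals $B_i$. In particular,
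$$
|E D_{j,n}(\Phi)-\bar D_j|\le M\eps_n,\qquad j=1,2.
$$
\end{theorem}

\begin{proof}
Let $\xi_1,\dots,\xi_{2n}$ be uniform on $[0,1]$, independent of each other and of $(X^n,Y^n,Z^n)$. Run the code with the frozen bits $\one[\xi_i<1/2]$ for $i\in\cH$, and with the encoder's choices $b_i=\one[\xi_i<p_i(b^{i-1},X^n)]$ for $i\in\cI$. From the same numbers, generate
\begin{equation}\label{eq:ideal}
B_i=\one[\xi_i<p_i(B^{i-1},X^n)],\qquad i=1,\dots,2n.
\end{equation}
By the chain rule and \eqref{eq:Markov}, this gives $\Omega^n$ its prescribed law.

Call $i$ \emph{bad} if some terminal would get $b_i\ne B_i$ when all the terminals are handed the prefix $B^{i-1}$. If no index is bad, then by induction on $i$ every terminal gets $b_i=B_i$ throughout. There are three cases.
\begin{itemize}
\item An index $i\in\cI$ is never bad, because the encoder's rule is \eqref{eq:ideal}.
\item An index $i\in\cH$ is bad only if $\xi_i$ falls between $1/2$ and $p_i(B^{i-1},X^n)$. Since $\xi_i$ is independent of $(B^{i-1},X^n)$, this has probability $E|p_i(B^{i-1},X^n)-1/2|$, which is at most $\sqrt{\delta_n/2}$ by \eqref{eq:Z}.
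\item An index $i\in\cL$ is bad only if one of at most three most likely guesses of $B_i$ is wrong. By \eqref{eq:Z} and \eqref{eq:obs}, this has probability at most $3\delta_n/2$.
\end{itemize}
Hence some index is bad with probability at most $2n\cdot\frac32\sqrt{\delta_n}=\eps_n$. Outside this event $\rho_j=\bar g_j$, and so
\begin{equation}\label{eq:close}
E|\rho_j-\bar g_j|\le M\eps_n .
\end{equation}
Finally, $E\rho_j=ED_{j,n}(\Phi)$ and $E\bar g_j=\bar D_j$.
\end{proof}

{\em Remark 1:} This already suffices for achievability. The variance of $\bar g_j$ is at most $M^2/(4n)$, so \eqref{eq:close} gives
$$
E\big[\,|\rho_1-\bar D_1|+|\rho_2-\bar D_2|\,\big]\le 2M\eps_n+M/\sqrt n .
$$
Some fixed value of $\xi^{2n}$ does at least as well, and it defines a deterministic code. The next subsection is needed only to keep the error term $O(2^{-n^{\beta'}})$ in two constraints at once.

\subsection{The choice of the frozen bits}
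We show that, apart from a degenerate case, the frozen bits are almost independent of any one letter $\Omega_k$. Their values then hardly affect the expected distortion.

\begin{theorem}\label{thm:frozen}
Under the assumptions of Theorem~\ref{thm:main}, there is a vector $\varphi$ of frozen bits such that
$$
|D_{j,n}(\varphi)-\bar D_j|=O(n^2\eps_n)\quad\text{for both } j=1,2 .
$$
The implied constant depends only on $M$ and the law of $\Omega$.
\end{theorem}

\begin{proof}
We keep the coupling above. Let $\Phi_\ell$ be the part of $\Phi$ in layer $\ell$, and let $K_\ell=(B_i)_{i\in\cH_\ell}$. Then $(K_1,K_2)=(\Phi_1,\Phi_2)$ with probability at least $1-\eps_n$. With $\Phi^0$ and $K^0$ empty, put
$$
\eta_{j\ell}=E[\bar g_j|\Phi^{\ell}]-E[\bar g_j|\Phi^{\ell-1}].
$$
Since $D_{j,n}(\Phi)=E[\rho_j|\Phi]$, inequality \eqref{eq:close} gives
\begin{equation}\label{eq:steps}
E|D_{j,n}(\Phi)-\bar D_j-\eta_{j1}-\eta_{j2}|\le M\eps_n .
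\end{equation}
Fix a layer $\ell$. Let $(A,C)=(T,X)$ if $\ell=1$ and $(A,C)=(W,(X,T))$ if $\ell=2$, and put $\kappa_\ell=E|1-2P(A=1|C)|$.

\smallskip
\emph{Case 1: $\kappa_\ell>0$.} Write $\Delta(K|S)$ for the expected $L_1$ distance between the conditional law of a binary vector $K$ given $S$ and the uniform law. Fix a position $k$. By linearity, $K_\ell=K'\oplus A_kv$, where $v$ is a fixed vector and $K'$ is a function of $(A_i)_{i\ne k}$. Let $\nu$ be the conditional law of $K'$ given $(C_i)_{i\neq k}$ minus the uniform law, and let $q=P(A_k=1|C_k)$. Then
\begin{align*}
2\eps_n\overset{(a)}{\ge}\Delta(K_\ell|C^n)
&\overset{(b)}{=}E\|(1-q)\nu+q\,\nu(\cdot\oplus v)\|_1\\
&\overset{(c)}{\ge}\kappa_\ell\, E\|\nu\|_1
\overset{(d)}{=}\kappa_\ell\,\Delta(K_\ell|C^n,\Omega_k).
\end{align*}
Here (a) holds because $\Phi_\ell$ is uniform and independent of $C^n$, and $P(K_\ell\neq\Phi_\ell)\le\eps_n$. Steps (b) and (d) use the independence of $\Omega_k$ from the other letters. Step (c) uses the triangle inequality and the independence of $q$ and $\nu$.

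Now $K^{\ell-1}$ is a function of $C^n$, so $\Delta(K_\ell|K^{\ell-1},\Omega_k)\le2\eps_n/\kappa_\ell$. Replacing $K^\ell$ by $\Phi^\ell$ changes the left side by at most $4\eps_n$. Since $\Phi_\ell$ is uniform and independent of $\Phi^{\ell-1}$, we get
$$
E\big|E[g_j(\Omega_k)|\Phi^\ell]-E[g_j(\Omega_k)|\Phi^{\ell-1}]\big|
\le M\Delta(\Phi_\ell|\Phi^{\ell-1},\Omega_k)\le M(4+2/\kappa_\ell)\eps_n .
$$
Averaging over $k$ yields $E|\eta_{j\ell}|=O(\eps_n)$.

\smallskip
\emph{Case 2: $\kappa_\ell=0$.} Now $A$ is a fair coin independent of $C$. Thus $p_i=1/2$ throughout the layer, the whole layer is frozen, and $\Phi_\ell=A^nG_n$. It follows that
$$
\eta_{j\ell}=\frac1n\sum_{k=1}^n\gamma(A_k)-\frac{\gamma(0)+\gamma(1)}2
$$
for a suitable function $\gamma$. For $\ell=1$, take $\gamma(t)=E[g_j(\Omega)|T=t]$. For $\ell=j=2$, take $\gamma(w)=Ed(X,f_2(w,Y))$, since $(X^n,Y^n)$ is independent of $\Phi$. For $\ell=2$ and $j=1$, take $\gamma=0$, since $(\bar g_1,\Phi_1)$ is independent of $\Phi_2$. So $\eta_{1\ell}=\eta_{2\ell}=0$ whenever $\Phi_\ell G_n$ has weight $n/2$, which is the most likely of its $n+1$ possible weights.

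\smallskip
Let $\cG$ be the event that $\Phi_\ell G_n$ has weight $n/2$ for every $\ell$ with $\kappa_\ell=0$. Then $P(\cG)\ge(n+1)^{-2}$. By \eqref{eq:steps} and the two cases,
$$
E\Big[\one_{\cG}\sum_{j=1}^2|D_{j,n}(\Phi)-\bar D_j|\Big]=O(\eps_n).
$$
Therefore the sum is $O(n^2\eps_n)$ for some value of $\Phi$.
\end{proof}

\section{Successive refinement and the Wyner-Ziv problem}\label{sect:appl}

Suppose that $\bar D_j\le D_j$ for $j=1,2$. Theorems~\ref{thm:main} and~\ref{thm:frozen} then give
\begin{equation}\label{eq:goal}
ED_{j,n}(\Phi)\le D_j+O(2^{-n^{\beta'}}),\qquad D_{j,n}(\varphi)\le D_j+O(2^{-n^{\beta'}}),
\end{equation}
with the same $\varphi$ for both $j$. When $\bar D_j=D_j$, both relations hold with $=$ in place of $\le$. The second is written that way in \cite[Theorem 3.2]{YeBarg}; for a slack constraint, such as $D_j>M$, only the inequality can be meant. It remains to identify the codes and evaluate \eqref{eq:rates}. We write $R(D)$ for the rate-distortion function of $X$, and $R_{X|Z}(D)$ for its Wyner-Ziv function with side information $Z$.

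\subsection{Refinement without side information}
The hypotheses below are the conditions for successive refinability of \cite{Koshelev80,Equitz91}.

\begin{corollary} {\rm\cite[Theorem 3.2]{YeBarg}}
Let $T,W$ be binary with $X\to W\to T$, and suppose that
$$
Ed(X,T)\le D_1,\quad Ed(X,W)\le D_2,\quad I(X;T)=R(D_1),\quad I(X;W)=R(D_2).
$$
Then the code with two plain layers satisfies \eqref{eq:goal}, and the rates of its layers tend to $R(D_1)$ and $R(D_2)-R(D_1)$.
\end{corollary}
\begin{proof}
Take $Y,Z$ constant, $f_1(t,z)=t$ and $f_2(w,y)=w$. The Markov chain gives $I(X;W|T)=I(X;W)-I(X;T)$.
\end{proof}

\subsection{Coding with side information}
Some of the frozen sets in \cite[Sect.~4]{YeBarg} are defined by conditioning on the side information in addition to $X^n$. By \eqref{eq:Markov}, they coincide with ours.

\begin{corollary} {\rm\cite[Theorem 4.1]{YeBarg}}
Let $T$ be binary with $T\to X\to Z$, and suppose that $Ed(X,f_1(T,Z))\le D_1$ and $I(X;T|Z)=R_{X|Z}(D_1)$. Then a binned first layer satisfies \eqref{eq:goal} for $j=1$, and its rate tends to $R_{X|Z}(D_1)$.
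\end{corollary}
\begin{proof}
Take $Y=Z$ and $W$ constant, and discard the second layer.
\end{proof}

The last set of hypotheses is that of Steinberg and Merhav \cite{Steinberg04}.

\begin{corollary}\label{cor:SM} {\rm(cf.\ \cite[Theorem 4.4]{YeBarg})}
Let $T,W$ be binary and satisfy \eqref{eq:Markov}. Suppose that $\bar D_1\le D_1$, $\bar D_2\le D_2$, and
\begin{gather*}
I(X;T|Z)=R_{X|Z}(D_1),\qquad I(X;W|Y)=R_{X|Y}(D_2),\\
I(X;T|W,Y)=0,\qquad I(T;Y|Z)=0 .
\end{gather*}
Let the second layer be binned. Then \eqref{eq:goal} holds for either type of first layer, and the rate of the second layer tends to $R_{X|Y}(D_2)-R_{X|Z}(D_1)$. The rate of the first layer tends to $R_{X|Z}(D_1)$ if it is binned, and to $R_{X|Z}(D_1)+I(T;Z)$ if it is plain.
\end{corollary}
\begin{proof}
By \eqref{eq:Markov} we have $I(X;T)=I(X;T|Z)+I(T;Z)$, which settles the first layer. Also $H(T|Y)=H(T|Y,Z)=H(T|Z)$, so $I(X;T|Y)=I(X;T|Z)$. Therefore
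\[
I(X;W|T,Y)=I(X;T,W|Y)-I(X;T|Y)=I(X;W|Y)-I(X;T|Z). \qedhere
\]
\end{proof}

{\em Remark 2:} The code of \cite[Theorem 4.4]{YeBarg} is the one with a plain first layer, so Corollary~\ref{cor:SM} contains that theorem. To compute its rate, Ye and Barg deduce $I(T;Z)=0$ from the identities $P(t|y)=P(t|y,z)=P(t|z)$. The deduction is valid when every pair $(y,z)$ has positive probability, but not in general. For example, let $T=W=X$ be a uniform bit, and let $Y=Z$ be the output of a binary symmetric channel with input $X$ and crossover probability $1/4$. With Hamming distortion and $D_1=D_2=0$, all the hypotheses hold, yet $I(T;Z)>0$. Binning the first layer removes this excess rate.

\end{document}
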